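# The number of linear solves needed to compute a Jordan chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Jordan chain of a large, nearly defective matrix can be computed from $k$ shifted linear solves. The matrix is within $\varepsilon$ of one with an isolated $N\times N$ Jordan block, whose eigenvalue is known to within $\delta$. We assume that $\delta$ and $\varepsilon$ are small and that the block and the starting vector have bounded conditioning. For $k\ge N+1$, the best worst-case error of a deterministic algorithm in exact arithmetic lies between $c\varepsilon+(c\delta)^\rho$ and $C\varepsilon+(C\delta)^\rho$, where $\rho=(N+1)2^{k-N-1}$. The worst case is taken over all dimensions, and the constants do not depend on $k$. The algorithm attaining this bound places its last $N$ shifts near the vertices of a regular polygon around the eigenvalue. For a $2\times2$ block, three solves guarantee $O(\varepsilon)$ error exactly when $\delta=O(\varepsilon^{1/3})$.

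## 1. Introduction

In this paper, we find the optimal accuracy of a Jordan chain computed from a prescribed number of linear solves. Our motivation is the algorithm of Hernández, Pick, and Johnson [1] for exceptional points of large discretized operators. In that setting, an unknown matrix $A_0$ has a chain

$$A_0x_1=\lambda_0x_1,\qquad A_0x_m=\lambda_0x_m+x_{m-1}\quad(2\le m\le N),$$

and one can solve shifted linear systems with a matrix $A$ within $\varepsilon$ of $A_0$. For $N=2$, they recover the chain with error $O(\varepsilon)$ by running two inverse iterations to convergence. They measure cost in linear solves, but do not bound the number required. We ask how many solves are necessary, and where the shifts should go.

Fix $N\ge2$, and translate the initial guess for $\lambda_0$ to the origin. We consider complex matrices of any dimension $n$, together with a unit starting vector $b$, under three assumptions.

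- **(H1)** The eigenvalue $\lambda_0$ has a single Jordan block, of size $N$, and $|\lambda_0|\le\delta$. It is the only eigenvalue of $A_0$ in $D=\{|z-\lambda_0|\le1\}$, and $\|(z-A_0)^{-1}\|\le K$ on $\partial D$.
- **(H2)** The analytic function $g(z)=(z-\lambda_0)^N(z-A_0)^{-1}b$ satisfies $\|g(\lambda_0)\|\ge1/K$. That is, $b$ has a nonnegligible component along $x_N$.
- **(H3)** $\|A-A_0\|\le\varepsilon$.

We normalize the chain by $\|x_1\|=1$ and $x_1^*x_m=0$ for $m>1$. The error of an approximation is

$$|\hat\lambda-\lambda_0|+\min_{\varphi\in\mathbb R}\max_m\|\hat x_m-e^{i\varphi}x_m\|.$$

An algorithm is deterministic, computes exactly, and knows $N,K,\delta,\varepsilon$ and $b$. In one *solve*, it adaptively chooses any shift $z$ and any vector $y$, and requests either $(z-A)^{-1}y$ or $(z-A)^{-*}y$. A singular system is only reported as singular. Before each solve, and after the last, it may also form up to $m_0$ matrix-vector products with $A$ or $A^*$. It has no other access to $A$. Let $E_k$ be the infimum of the worst-case error over algorithms using at most $k$ solves.

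**Theorem 1.** *Fix $N\ge2$, $m_0\ge0$, and $K\ge K_0(N)$. There are $c,C>0$, depending only on these parameters, such that for $0<\delta\le c$, $0\le\varepsilon\le c$, and $k\ge N+1$,*

$$c\varepsilon+(c\delta)^{\rho_k}\le E_k\le C\varepsilon+(C\delta)^{\rho_k},\qquad \rho_k=(N+1)2^{k-N-1}.$$

*The upper bound uses only systems $(z-A)y=b$, with no adjoints or products.*

Consequently, for sufficiently small $\delta$ and $0<\varepsilon\le\delta^{N+2}$, the least $k$ with $E_k\le2C\varepsilon$ differs by less than two from

$$N+1+\log_2\frac{\log\varepsilon}{(N+1)\log\delta}.$$

One might expect the eigenvalue alone to be cheaper. This is true for exact data, but the advantage disappears when $O(\varepsilon)$ accuracy is required from perturbed data. Define $E_k'$ like $E_k$, using only the error $|\hat\lambda-\lambda_0|$.

**Theorem 2.** *Let $N,m_0,K,\delta,\varepsilon$ be as in Theorem 1.*

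*(a) If $\varepsilon=0$ and $k\ge2$, then $(c\delta)^{2^{k-1}}\le E_k'\le(C\delta)^{2^{k-1}}$.*

*(b) For fixed $k\ge N+1$ and $\varepsilon>0$, we have $E_k'/\varepsilon\to\infty$ as $\varepsilon/\delta^{\rho_k}\to0$.*

Accurate methods for perturbed defective eigenvalues were given by Mailybaev [2] and Zeng [3], whose costs are not expressed in shifted solves. For an exactly defective eigenvalue, Szyld and Xue [4] obtain quadratic convergence with two solves per step, even for nonlinear eigenproblems. This is order $\sqrt2$ per solve, whereas our exponent doubles with each solve. Shao and Nakatsukasa [5] analyze rational approximation of the resolvent on shrinking domains, and their general bound locates a pole of order $N$ to the $N$th root of the approximation error. The query lower bounds for eigenvectors that we know, such as [6], concern matrix-vector products.

Several of our ingredients are known. The scalar reduction in Sec. 2 is that of the implicit determinant method [7]. The order $2^{k-1}$ for simple zeros is due to Kung and Traub [8], and taking an $N$th root to handle multiple zeros is classical (see [9]). Differentiation on a circle goes back to Lyness and Moler [10], and Sadiq and Viswanath [11] characterize the stencils that gain accuracy at a known point. Our lower bound builds on the adversary arguments of [12, 13] and on linearizations in two polynomial bases [14]. The new steps are to construct such a stencil while its center is still being located, to show that it also cancels the amplification of $A-A_0$, and to prove that no other use of the solves gives a larger exponent.

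## 2. Finding the eigenvalue

In this section, we describe an iteration whose order doubles with every solve. Here and in Sec. 3, implied constants depend only on $N$ and $K$.

By the maximum principle, $\|(z-A_0)^{-1}\|\le K|z-\lambda_0|^{-N}$ in $D$. Schwarz's lemma then gives $\|g(z)-g(\lambda_0)\|\le2K^2|z-\lambda_0|\,\|g(\lambda_0)\|$. After multiplying $A$ and $A_0$ by $40K^2$, we may therefore assume that

$$\|g(z)-g(\lambda_0)\|\le\|g(\lambda_0)\|/20\qquad(z\in D).\tag{1}$$

This rescaling changes $K,\delta,\varepsilon$ and the chain only by fixed factors.

Given $J\ge2$, a large constant $L$, and a small parameter $\gamma$, define the offsets

$$d_1=\gamma/L,\qquad d_j=L^{-2}\gamma^{2^{j-2}}\quad(2\le j\le J).$$

They satisfy $d_1\cdots d_j=L^{3-2j}d_{j+1}$ for $1\le j<J$. Algorithm 1 displaces each shift from the current estimate by $d_j$, which identifies the correct branch of an $N$th root.

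> **Algorithm 1** for estimating $\lambda_0$.
>
> Set $\mu_0=\mu_1=0$. For $j=1,\dots,J$:
>
> 1. Set $z_j=\mu_{j-1}+d_j$.
> 2. Solve $(z_j-A)y_j=b$. If $j=1$, set $w=y_1/\|y_1\|$.
> 3. Using the principal root, set $\psi_j=d_j\left(\dfrac{d_1^N\,w^*y_1}{d_j^N\,w^*y_j}\right)^{1/N}$.
> 4. If $j\ge2$, interpolate $(z_1,\psi_1),\dots,(z_j,\psi_j)$ by a polynomial of degree less than $j$, and let $\mu_j$ be its zero of least modulus.

Write $z_j-\lambda_0=d_j(1+\vartheta_j)$ and $\tau=d_1\cdots d_{J-1}d_J^N$.

**Proposition 3.** *Let $L$ be sufficiently large and $c_1$ sufficiently small, independently of $J$. Suppose that*

$$L^3\delta\le\gamma\le1/L,\qquad\varepsilon\le c_1\tau.\tag{2}$$

*Then Algorithm 1 is well defined, $\sum_{j\le J}|\vartheta_j|=O(1/L)$, and $|\mu_j-\lambda_0|=O(d_1\cdots d_j)$ for $2\le j\le J$.*

The proof has two parts. Lemma 4 converts the solves into samples of analytic functions. Lemma 5 then absorbs the perturbation into a function that has an exact $N$-fold zero at $\lambda_0$ and the same samples.

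**Lemma 4.** *Let $w$ be a unit vector with $|w^*g(\lambda_0)|\ge\|g(\lambda_0)\|/2$. For small $\varepsilon$, the functions*

$$\phi(z)=\frac1{w^*(z-A)^{-1}b},\qquad X(z)=\phi(z)(z-A)^{-1}b$$

*extend analytically to $D$, and satisfy*

$$X=\frac{g}{w^*g}+O(\varepsilon),\qquad \phi=\frac{(z-\lambda_0)^Nu+\chi}{w^*g(\lambda_0)},$$

*where $u,\chi$ are analytic, $|u-1|\le1/9$, and $\chi=O(\varepsilon)$. In $D$, the matrix $z-A$ is singular only at zeros of $\phi$.*

*Proof.* By (1), $u=w^*g(\lambda_0)/w^*g$ satisfies $|u-1|\le1/9$. Let

$$B(z)=\begin{pmatrix}z-A&-b\\w^*&0\end{pmatrix},$$

and define $B_0$ similarly from $A_0$. The determinant $\det B_0=(z-\lambda_0)^{-N}\det(z-A_0)\,w^*g$ has no zero in $D$. Block inversion gives $B_0^{-1}=O(1)$ on $\partial D$, hence on $D$. Thus $B^{-1}=B_0^{-1}+O(\varepsilon)$. The last column of $B^{-1}$ is $(X,\phi)$, which gives both expansions. Finally, $\phi=\det(z-A)/\det B$. ∎

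Put $q_j(z)=\prod_{i\le j}(z-z_i)$, and for an analytic function $F$ define

$$M_\lambda(F)=\sum_{m<N}\frac{\|F^{(m)}(\lambda)\|}{m!},\qquad M=M_{\lambda_0}.$$

This seminorm is submultiplicative. If $\sum_{i\le j}|z_i-\lambda_0|\le1/4$, then $1/2\le|q_j|\le2$ on $\partial D$. Hermite's integral formula for the interpolant $I_jF$ at $z_1,\dots,z_j$ then gives

$$F-I_jF=q_jR,\qquad\|R(z)\|\le4\max_D\|F\|\quad\text{for }|z-\lambda_0|\le\tfrac12.\tag{3}$$

**Lemma 5.** *Let $w$ be as in Lemma 4, and let $j\ge2$. Consider any distinct shifts $z_i=\lambda_0+d_i(1+\vartheta_i)$, where the $d_i$ may be arbitrary nonzero complex numbers. There is a constant $c_0>0$ such that, if*

$$\delta,\qquad\sum_{i\le j}|d_i|,\qquad\sum_{i\le j}|\vartheta_i|,\qquad\varepsilon M(1/q_j)$$

*are all at most $c_0$, then steps 2–4 are well defined and $|\mu_j-\lambda_0|=O(|d_1\cdots d_j|)$.*

*Proof.* Let $v$ be the Taylor polynomial of degree $N-1$ of $1/q_j$ at $\lambda_0$. Then

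$$W=\frac{1-vq_j}{(z-\lambda_0)^N}$$

is a polynomial. On $\partial D$, and hence on $D$, we have $|W|\le1+2M(1/q_j)\le3M(1/q_j)$. Therefore $\tilde u=u+\chi W$ satisfies $|\tilde u-1|\le1/4$ when $c_0$ is small. Since $(z_i-\lambda_0)^NW(z_i)=1$,

$$\phi(z_i)=\frac{(z_i-\lambda_0)^N\tilde u(z_i)}{w^*g(\lambda_0)}\ne0.$$

The quotient in step 3 equals $(1+\vartheta_i)^N\tilde u(z_i)\big/\big[(1+\vartheta_1)^N\tilde u(z_1)\big]$. The absolute values of the arguments of its factors sum to less than $\pi$. Hence, up to a common nonzero factor, the $\psi_i$ are the values of

$$\psi(z)=(z-\lambda_0)\tilde u(z)^{1/N}.$$

Choose a small constant $r$, and take $c_0$ much smaller than $r$. Since $j\ge2$, we have $|q_j|\le9r^2$ on $|z-\lambda_0|\le2r$. By (3) and Cauchy's estimate,

$$|(I_j\psi)'-1|\le\tfrac14+O(r)\le\tfrac12\qquad(|z-\lambda_0|\le r).$$

Also $|I_j\psi(\lambda_0)|=O(|q_j(\lambda_0)|)\le r/8$. Thus $z\mapsto z-I_j\psi(z)$ is a contraction of this disc. Its fixed point is the only zero of $I_j\psi$ there, and lies within $2|I_j\psi(\lambda_0)|$ of $\lambda_0$. Since $\delta<r/4$, it is the zero of least modulus. Finally, $|q_j(\lambda_0)|\le2|d_1\cdots d_j|$. ∎

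*Proof of Proposition 3.* By (2), $|\vartheta_1|,|\vartheta_2|\le1/L$ and $d_{j+1}/d_j\le1/L$. Since $\tau\le d_1^N$, we have $\varepsilon\|(z_1-A_0)^{-1}\|=O(c_1)$. Hence $y_1$ is a multiple of $g(z_1)$ up to relative error $O(c_1)$, and (1) shows that $w$ satisfies the hypothesis of Lemma 4.

Suppose that $2\le j\le J$ and $\sum_{i\le j}|\vartheta_i|\le c_0$. The $m$th Taylor coefficient of $q_j(\lambda_0)/q_j$ is bounded by $(\sum_i|z_i-\lambda_0|^{-1})^m=O(d_j^{-m})$. Consequently,

$$M(1/q_j)=O\big((d_1\cdots d_j\,d_j^{N-1})^{-1}\big)=O(1/\tau).$$

Lemma 5 gives the bound on $\mu_j$. If $j<J$, it also gives $|\vartheta_{j+1}|=|\mu_j-\lambda_0|/d_{j+1}=O(L^{3-2j})$, with a constant independent of $j$. These bounds sum to $O(1/L)$, which closes the induction. ∎

Taking $\varepsilon=0$, $J=k$, and $\gamma=L^3\delta$ proves the upper bound in Theorem 2(a).

## 3. Computing the Jordan chain

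In this section, we recover the whole chain with $N-1$ further solves. Since $(z-A_0)g=(z-\lambda_0)^Nb$, the normalized chain consists of the first $N$ Taylor coefficients of $g/(x_1^*g)$ at $\lambda_0$. By (3), we should therefore make all of the first $N$ Taylor coefficients of $q_k$ small. We achieve this by cancellation among the shifts.

From now on, $J=k-N+1$. Set

$$h=d_J,\qquad\omega=e^{2\pi\sqrt{-1}/N},\qquad d_{J+l}=\omega^lh\quad(1\le l<N).$$

For $J\le j\le k$, write $i=j-J+1$. Let $P_{j,\lambda}$ be the monic polynomial of degree $k$ that is divisible by $q_j$ and satisfies

$$P_{j,\lambda}^{(m)}(\lambda)=0\qquad(i\le m\le N-1).\tag{4}$$

These are $N-i$ linear equations for the $N-i$ free coefficients of $P_{j,\lambda}/q_j$. In particular, $P_{k,\lambda}=q_k$.

> **Algorithm 2** for computing the chain with $k$ solves.
>
> 1. Run Algorithm 1 with $J=k-N+1$.
> 2. For $j=J,\dots,k-1$, let $z_{j+1}$ be the zero of $P_{j,\mu_j}/q_j$ nearest to $\mu_j+d_{j+1}$, and perform steps 2–4 of Algorithm 1 with index $j+1$.
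> 3. Let $\hat X$ be the polynomial of degree less than $k$ with $\hat X(z_j)=y_j/(w^*y_j)$.
> 4. Set $\hat\lambda=\mu_k$ and $\hat x_1=\hat X(\mu_k)/\|\hat X(\mu_k)\|$. Return the first $N$ Taylor coefficients of $\hat X/(\hat x_1^*\hat X)$ at $\mu_k$.

**Proposition 6.** *Choose $L$ sufficiently large, and then $c_1$ sufficiently small, both independently of $k$. Under (2), Algorithm 2 is well defined and has error $O(L\tau)$, where $\tau=L^{1-2k}\gamma^{\rho_k}$.*

We first show that (4) is well conditioned on the scale $h$. Define

$$T_{j,\lambda}(\zeta)=\frac{P_{j,\lambda}(\lambda+h\zeta)}{q_{J-1}(\lambda_0)h^N}.$$

**Lemma 7.** *Suppose that $\sum_{l\le j}|\vartheta_l|=O(1/L)$ and $|\lambda-\lambda_0|\le h/L$. For large $L$, the polynomial $P_{j,\lambda}$ exists and is unique. The zeros of $P_{j,\lambda}/q_j$ are $\lambda+h(\omega^l+O(1/L))$ for $i\le l<N$. On $|\zeta|\le1$,*

$$T_{j,\lambda}=\zeta^N-1+O(1/L),\qquad T_{j,\lambda}-T_{j,\lambda_0}=O(|\lambda-\lambda_0|/h).$$

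*Proof.* Since $\sum_{l<J}h/d_l=O(1/L)$,

$$Q_\lambda(\zeta):=\frac{q_j(\lambda+h\zeta)}{q_{J-1}(\lambda_0)h^i}=\prod_{l=0}^{i-1}(\zeta-\omega^l)+O(1/L)\qquad(|\zeta|\le2).$$

Changing $\lambda$ translates $\zeta$, so $Q_\lambda-Q_{\lambda_0}=O(|\lambda-\lambda_0|/h)$ on the unit disc. We seek a monic polynomial of degree $N-i$ whose product with $Q_\lambda$ has zero coefficients in degrees $i,\dots,N-1$.

First replace $Q_\lambda$ by $\prod_{l<i}(\zeta-\omega^l)$. Then $\prod_{l=i}^{N-1}(\zeta-\omega^l)$ is a solution. The system is nonsingular, because a nonzero homogeneous solution would give a nonzero polynomial of degree less than $i$ with $i$ zeros. All assertions follow by perturbing this fixed linear system and the simple zeros of its solution. ∎

*Proof of Proposition 6.* We prove the following by induction for $J\le j\le k$, where $[\zeta^m]$ denotes a coefficient:

$$\sum_{l\le j}|\vartheta_l|=O(1/L),\qquad[\zeta^m]T_{j,\lambda_0}=O(Lh^m)\quad(1\le m<N).\tag{5}$$

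There are only $N$ stages, so the constants remain independent of $k$. For $j=J$, (5) follows from Proposition 3 and (4).

Assume (5) for $j$. Undoing the scaling, we find that $|P_{j,\lambda_0}(\lambda_0)|$ is comparable to $\tau$ and that

$$M(P_{j,\lambda_0})=O(L\tau).\tag{6}$$

Inverting the Taylor series gives $M(1/P_{j,\lambda_0})=O(L^N/\tau)$. Since $M(P_{j,\lambda_0}/q_j)=O(1)$, the same bound holds for $M(1/q_j)$. For small $c_1$, Lemma 5 therefore gives

$$|\mu_j-\lambda_0|=O(d_1\cdots d_{J-1}h^i)=O(Lh^{i+1}).\tag{7}$$

This is at most $h/L$, because $h\le L^{-3}$.

If $j<k$, Lemma 7 now gives $\vartheta_{j+1}=O(1/L)$. By the choice of $z_{j+1}$, the polynomial $P_{j,\mu_j}$ is divisible by $q_{j+1}$. Uniqueness implies that

$$P_{j+1,\mu_j}=P_{j,\mu_j}.$$

Applying the Lipschitz estimate of Lemma 7 at both $j$ and $j+1$, and using (7), we obtain

$$T_{j+1,\lambda_0}-T_{j,\lambda_0}=O(Lh^i).$$

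This proves the coefficient bound in (5) at $j+1$ for $m\le i$. The coefficients with $i<m<N$ vanish by (4), so the induction is complete.

At $j=k$, (6) and (7) read $M(q_k)=O(L\tau)$ and $|\mu_k-\lambda_0|=O(\tau)$. Lemma 4 and (3) give

$$M\big(\hat X-g/(w^*g)\big)=O(\varepsilon+L\tau).$$

By (3), $\hat X$ is also bounded on $|z-\lambda_0|\le1/2$. Moving the expansion point to $\mu_k$ thus changes its first $N$ coefficients by $O(\tau)$. The normalization in step 4 is Lipschitz near the exact coefficients, since these are bounded and $\|g/(w^*g)\|\ge1$. ∎

*Proof of the upper bound in Theorem 1.* Put $\gamma_k=(L^{2k-1}\varepsilon/c_1)^{1/\rho_k}$. If $\gamma_k\le1/L$, take $\gamma=\max(\gamma_k,L^3\delta)$. Then (2) holds and $\tau\le\varepsilon/c_1+(L^3\delta)^{\rho_k}$.

Otherwise, let $k'$ be the largest index with $N+1\le k'<k$ and $\gamma_{k'}\le1/L$. It exists because $\varepsilon$ is small. Since $\rho_{k'+1}=2\rho_{k'}$ and $\delta$ is small,

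$$\gamma_{k'}=L^{-2/\rho_{k'}}\gamma_{k'+1}^2\ge L^{-3}\ge L^3\delta.$$

Running Algorithm 2 with $k'$ solves and $\gamma=\gamma_{k'}$ gives $\tau=\varepsilon/c_1$. ∎

## 4. Bounding the error from below

In this section, we construct a difficult matrix for any given algorithm. The requested shifts become diagonal entries of the matrix, so that each solve uncovers only one new basis vector. Constants now depend only on $N$ and $m_0$.

For $a\in\mathbb C$, put $\sigma(a)=4+2|a|$ and $\ell_a(z)=(z-a)/\sigma(a)$. Then

$$|\ell_a|\le\tfrac12\ \text{ and }\ |\ell_3|\ge\tfrac1{10}\ \text{ on }|z|\le2,\qquad|\ell_a(z)|\ge\tfrac18\min(1,|z-a|)\ \text{ on }|z|\le1.\tag{8}$$

Consider nodes $a_1,\dots,a_\nu$, each labeled *right* or *left*, with the last two labeled differently. Denote the right nodes, in order, by $\alpha_1,\dots,\alpha_r$ and the left nodes by $\beta_1,\dots,\beta_l$. Attach to them orthonormal vectors $e_1,\dots,e_r,f_1,\dots,f_l$. Let $r_j$ and $l_j$ count the right and left nodes among the first $j$, and set

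$$\pi_j=\ell_{a_1}\cdots\ell_{a_j},\qquad\xi_i=\ell_{\alpha_1}\cdots\ell_{\alpha_{i-1}},\qquad\eta_m=\ell_{\beta_1}\cdots\ell_{\beta_{m-1}}.$$

Thus $\pi_j=\xi_{r_j+1}\eta_{l_j+1}$. Given coefficients $s_0,\dots,s_{\nu-2}$, let $S=\sum_js_jf_{l_j+1}e_{r_j+1}^*$, and define $G$ by

$$Ge_i=\alpha_ie_i+\sigma(\alpha_{i-1})e_{i-1}+Se_i,\qquad Gf_m=\beta_mf_m+\sigma(\beta_m)f_{m+1}.\tag{9}$$

Here the term with $e_0$ is omitted, and $f_{l+1}$ means $\sigma(\alpha_r)e_r$. The next two lemmas are proved in the Appendix.

**Lemma 8.** *The characteristic polynomial of $G$ is a nonzero multiple of*

$$\Phi=\sum_{j\le\nu-2}s_j\pi_j-\pi_\nu.$$

*If $\sum|s_j|\le1/4$, then $\|(z-G)^{-1}\|\le C(1+1/|\Phi(z)|)$ on $|z|\le2$. Moreover, there is then a polynomial vector $Y$ satisfying*

$$(z-G)Y=-\Phi f_1,\qquad e_i^*Y=\xi_i,\qquad1\le\|Y\|\le C$$

*on that disc. The constant $C$ is absolute.*

**Lemma 9.** *Let $\mathcal H_j$ be the span of the vectors attached to the first $j$ nodes, where $j\le\nu-3$, and let $y\in\mathcal H_j$. The first $j+1$ labeled nodes, their vectors, and $s_0,\dots,s_j$ determine*

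- *$Gy$ and $(a_{j+1}-G)^{-*}y$, if $a_{j+1}$ is left;*
- *$G^*y$ and $(a_{j+1}-G)^{-1}y$, if $a_{j+1}$ is right.*

*They also determine whether $a_{j+1}-G$ is singular.*

We also need a limit on how much cancellation the shifts can produce.

**Lemma 10.** *Suppose that $|\lambda|\le1$ and $|z_j-\lambda|\ge t_j$, where $1\ge t_1\ge\dots\ge t_k>0$. Then $q=\ell_{z_1}\cdots\ell_{z_k}$ satisfies*

$$M_\lambda(q)\ge c^k\,t_1\cdots t_{J-1}\,t_J^N,\qquad J=k-N+1\ge2.$$

*Proof.* Sort the numbers $\min(1,|z_j-\lambda|)$ as $\Delta_1\ge\dots\ge\Delta_k$. Then $\Delta_j\ge t_j$. Let $i\ge J$ be the first index for which either $i=k$ or $\Delta_{i+1}\le2^{-k-1}\Delta_i$.

The Taylor coefficient of $q$ of degree $k-i\le N-1$ is $q(\lambda)$ times an elementary symmetric function of the numbers $1/(\lambda-z_j)$. This function has at most $2^k$ terms. The term using the $k-i$ nearest shifts exceeds each of the others by a factor of at least $2^{k+1}$. By (8),

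$$M_\lambda(q)\ge\frac{|q(\lambda)|}{2\Delta_{i+1}\cdots\Delta_k}\ge\tfrac12\,8^{-k}\Delta_1\cdots\Delta_i.\tag{10}$$

There are at most $N$ factors $\Delta_J,\dots,\Delta_i$, and by the choice of $i$ each is at least $2^{-(k+1)N}t_J$. ∎

*Proof of the lower bound in Theorem 1.* We may assume that the algorithm makes exactly $k$ solves. The matrix will be $A=A_0=G\oplus3I$, in a dimension $n$ that is a sufficiently large multiple of $k$.

**Answering the queries.** We build the list of nodes as the algorithm runs. When it has length $\nu$, we maintain a polynomial $\Phi=\sum_{j<\nu}s_j\pi_j$ with an $N$-fold zero $\lambda$, and we write $\pi=\pi_\nu$. Start with $N+1$ left nodes equal to $3$, with $f_1=b$, and with

$$\Phi=\kappa z^N=\kappa(3+10\ell_3)^N,\qquad\kappa=13^{-N}/8.$$

For any polynomial $v$ of degree less than $N$, we can add $\pi v$ to $\Phi$ without altering existing coefficients. To do so, append $N$ right nodes equal to $3$ and expand $v$ in powers of $\ell_3$.

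The absolute values of all coefficients added in this way will sum to at most $\kappa/2$. Thus

$$\sum|s_j|\le\tfrac14,\qquad|\Phi-\kappa z^N|\le\kappa\quad(|z|\le2).\tag{11}$$

By Rouché's theorem and the maximum principle, $|\Phi/(z-\lambda)^N|$ is then bounded above and below on this disc by positive constants depending only on $N$.

For a solve at $z$, append the node $z$, labeled left if the solve is adjoint and right otherwise. For a product with $A$ or $A^*$, append the node $3$, labeled left or right respectively. In each case the new coefficient is zero. Choose every new basis vector orthogonal to the earlier ones and to all vectors submitted so far, including the current one.

Each submitted vector then splits into a part in the span of the earlier basis vectors and a part orthogonal to all present and future basis vectors. Lemma 9 applies to the first part, and $A$ acts as $3I$ on the second. Every answer is therefore independent of how the construction continues.

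**Moving the eigenvalue.** For a small constant $\theta\le1/10$, let

$$t_1=\theta\delta,\qquad t_j=\theta^jt_1\cdots t_{j-1}\quad(j\ge2).$$

For $j\ge2$ we have $t_{j+1}=\theta t_j^2$, and so

$$t_j\ge(\theta^4\delta)^{2^{j-2}}.\tag{12}$$

When the $j$th shift $z_j$ is requested, and before appending it, choose $\lambda'\in\{\lambda,\lambda+4t_j\}$ with $|\lambda'-z_j|\ge2t_j$. Let $-v$ be the Taylor polynomial of degree $N-1$ of $\Phi/\pi$ at $\lambda'$. Adding $\pi v$ to $\Phi$ moves its $N$-fold zero to $\lambda'$.

Since $4\sum_{i>j}t_i\le t_j$, all later positions of the zero remain at distance at least $t_j$ from $z_j$. They also satisfy $|\lambda|\le5t_1\le\delta/2$. On the circle $|z-\lambda'|=t_j$, (8) and (11) give

$$|\Phi|\le Ct_j^N,\qquad|\pi|\ge C^{-j}t_1\cdots t_{j-1},$$

because the list contains only $O(j)$ auxiliary nodes equal to $3$. No zero of $\pi$ lies inside this circle. By Cauchy's estimate, the coefficients of $v$ are at most

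$$\frac{C^jt_j}{t_1\cdots t_{j-1}}\le(C\theta)^j.$$

For small $\theta$, all these moves together add at most $\kappa/8$ to $\sum|s_j|$, as required.

When the algorithm stops, $\pi$ is the product of $\ell_{z_1}\cdots\ell_{z_k}$ and $O(k)$ factors $\ell_3$. Since $M_\lambda(1/\ell_3)=O(1)$ and $t_1\cdots t_{J-1}\ge t_J$, Lemma 10 and (12) yield

$$M_\lambda(\pi)\ge c^kt_J^{N+1}\ge(c'\delta)^{\rho_k}.\tag{13}$$

The last step uses $k\le\rho_k$.

**Closing the matrix.** Append $\nu_0\ge N+1$ nodes equal to $3$, with the last two labeled differently. Choose their vectors orthogonal also to the outputs $\hat x_m$. Add $\pi(R-\ell_3^{\nu_0})$ to $\Phi$, where $\pi$ is the polynomial in (13) and $R$ is the Taylor polynomial of degree $N-1$ of $\ell_3^{\nu_0}$ at $\lambda$.

The result has the form in Lemma 8 and retains its $N$-fold zero. The coefficients of $R$ are $O(2^{-\nu_0})$, so a sufficiently large $\nu_0=\nu_0(N)$ preserves (11). Lemma 8 shows that $\lambda_0=\lambda$ has algebraic multiplicity $N$ and is a pole of order $N$ of the resolvent. It therefore has a single Jordan block. The bounds in that lemma give (H1) and (H2) with some $K_0(N)$.

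Let $e$ be the vector of the first right node added in closing. Then $\pi=(e^*Y)\eta$, where $\eta$ is a product of left factors and $M(\eta)\le N$. The normalized chain consists of the first $N$ Taylor coefficients of $Y/(x_1^*Y)$. Hence

$$M(\pi)\le N\,M(x_1^*Y)\sum_{m=1}^N|e^*x_m|\le C\max_m|e^*x_m|.$$

Since $e^*\hat x_m=0$, (13) bounds the error below by $(c\delta)^{\rho_k}$.

The term $c\varepsilon$ reflects the ambiguity of $A_0$ noted in [1]. Let $A$ be the direct sum of a nilpotent Jordan block and the scalar $3$, and let $b$ be the $N$th coordinate vector. Let $U$ rotate the first coordinate vector toward the last through a small multiple of $\varepsilon$. Both $A$ and $UAU^*$ are admissible choices of $A_0$ when $K\ge N$, and their eigenvectors differ by order $\varepsilon$. Combining the two bounds and decreasing $c$ completes the proof. ∎

*Proof of the lower bounds in Theorem 2.* For (a), treat the output $\hat\lambda$ as a $(k+1)$st shift before closing the matrix. Then $|\hat\lambda-\lambda_0|\ge t_{k+1}$, and (12) applies.

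For (b), fix a large $\Gamma$ and stop the construction at (13). Choose $\lambda'=\lambda\pm\Gamma\varepsilon$ with $|\hat\lambda-\lambda'|\ge\Gamma\varepsilon$. Let $p_m$ be the Taylor coefficients of $\pi$ at $\lambda'$. For $m<N$ they differ by $O(\Gamma\varepsilon)$ from those at $\lambda$.

If $\varepsilon/\delta^{\rho_k}$ is small enough, then $|\lambda'|\le\delta$, and by (13) there is a first index $m<N$ with $|p_m|\ge\Gamma^{2m+2}\varepsilon$. For $i<m$ we have $|p_i|\le|p_m|/\Gamma^2$. Modulo $(z-\lambda')^N$,

$$\Phi=a(z-\lambda')^{N-1}+O(\Gamma^2\varepsilon^2),\qquad a=O(\Gamma\varepsilon).$$

Add $\pi v$ to $\Phi$, where $v=-(a/p_m)(z-\lambda')^{N-1-m}=O(1/\Gamma)$. The Taylor polynomial of degree $N-1$ of the result at $\lambda'$ is $O(\varepsilon/\Gamma+\Gamma^2\varepsilon^2)$. Subtract it by altering $s_0,\dots,s_{N-1}$, and close the matrix at $\lambda'$ to obtain $A_0$. These changes respect (11) when $\Gamma$ is large and $\varepsilon$ is small.

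Let $A$ be the same matrix with the original $s_0,\dots,s_{N-1}$ restored. By Lemma 9, it agrees with every answer given. For large $\Gamma$ and then small $\varepsilon$, we have $\|A-A_0\|\le\varepsilon$. The eigenvalue error is at least $\Gamma\varepsilon$, and $\Gamma$ can be arbitrarily large. ∎

## 5. Implementation

In this section, we write out the three-solve method for a $2\times2$ block, the case studied in [1]. Take $\gamma$ to be a sufficiently large multiple of $\max(\delta,\varepsilon^{1/3})$. After solves at $z_1=\gamma/L$ and $z_2=\gamma/L^2$, Algorithm 1 takes the secant step

$$\mu_2=\frac{z_1\psi_2-z_2\psi_1}{\psi_2-\psi_1}.$$

Condition (4) then determines the third shift by

$$\frac1{z_1-\mu_2}+\frac1{z_2-\mu_2}+\frac1{z_3-\mu_2}=0.$$

Thus $z_3$ lies on the opposite side of the estimated eigenvalue, at nearly the same distance as $z_2$. Quadratic interpolation of the three normalized solutions gives the eigenvector and Jordan vector with error $O(\varepsilon+\delta^3)$. The shifts stay at distance at least of order $\varepsilon^{1/3}$ from $\lambda_0$, so the two nearly parallel eigenvectors of $A$ are never computed.

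For general $N$ and $k$, the work beyond the solves consists of $O(nkN)$ arithmetic operations and scalar polynomial computations independent of $n$. With a direct solver, each shift requires its own factorization. We have not analyzed rounding errors or tested the method numerically.

## 6. Concluding remarks

We have shown that $(N+1)2^{k-N-1}$ is the optimal exponent for recovering an isolated Jordan chain from $k\ge N+1$ deterministic solves. Keeping the last $N$ shifts on a common scale is essential. If $\Delta_{J+1}\le2^{-k-1}\Delta_J$ in the construction of Sec. 4, then (10) applies with $i=J$, and the error is at least $(c\delta)^{2^{k-N}}$. The polygon improves this exponent by the factor $(N+1)/2$. Our matrices depend on the requested shifts, so the lower bound does not cover randomized algorithms. It also leaves open whether structure such as complex symmetry permits a higher exponent.

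## Appendix

*Proof of Lemma 8.* Let $Z$ be the shift

$$f_1\mapsto\dots\mapsto f_l\mapsto e_r\mapsto\dots\mapsto e_1\mapsto0,$$

and let $\Lambda(z)$ multiply the vector attached to each node $a$ by $\ell_a(z)$. By (9),

$$z-G=\Sigma_1H\Sigma_2,\qquad H=\Lambda-Z-S.$$

Here $\Sigma_1$ multiplies $e_i$ by $\sigma(\alpha_i)$ and fixes each $f_m$, while $\Sigma_2$ multiplies $f_m$ by $\sigma(\beta_m)$ and fixes each $e_i$. Both have inverses of norm at most one.

Delete row $f_1$ and column $e_1$ of $H$ to obtain $H'$. In the ordering $e_1,\dots,e_r,f_l,\dots,f_1$, the matrix $H'$ is triangular with diagonal entries $-1$. Hence there is a unique polynomial vector $V$ with $e_1^*V=1$ for which $HV$ is a multiple of $f_1$. The rows indexed by the $e_i$ give $e_i^*V=\xi_i$ and $f_l^*V=\xi_{r+1}$. Multiplying row $f_m$ by $\eta_m$ and summing telescopes to

$$f_1^*HV=\eta_{l+1}\xi_{r+1}-\sum_js_j\eta_{l_j+1}\xi_{r_j+1}=-\Phi.$$

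Thus $-\Phi$ is the Schur complement of $H'$, and $\det H=\pm\Phi$.

The same deletion turns $Z$ into an identity matrix. If $|z|\le2$ and $\sum|s_j|\le1/4$, then $\|\Lambda-S\|\le3/4$, so $\|H'^{-1}\|\le4$ and $\|H\|\le2$. Block inversion bounds $\|V\|$ by $C$ and $\|H^{-1}\|$ by $C(1+1/|\Phi|)$. Taking $Y=\Sigma_2^{-1}V$ completes the proof. ∎

*Proof of Lemma 9.* Write $e=e_{r_j+1}$, $f=f_{l_j+1}$, and $z=a_{j+1}$. By (9),

$$G\mathcal H_j\subset\mathcal H_j+\mathbb Cf,\qquad G^*\mathcal H_j\subset\mathcal H_j+\mathbb Ce.$$

The entries of these restrictions involve only the first $j$ nodes and $s_0,\dots,s_{j-1}$. This proves the assertions about products.

Since $\pi_i(z)=0$ for $i>j$, the given data determine $\Phi(z)$, and hence whether $z-G$ is singular. Suppose that it is nonsingular and that $a_{j+1}$ is right. The diagonal entry of $z-G$ at $e$ vanishes. Therefore $z-G$ maps $\mathcal H_{j+1}=\mathcal H_j+\mathbb Ce$ into $\mathcal H_j+\mathbb Cf$, with matrix entries determined by the given data. These spaces have equal dimension, so the restriction is a bijection. It follows that $(z-G)^{-1}y$ lies in $\mathcal H_{j+1}$ and is determined.

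If $a_{j+1}$ is left, the same argument applies to $(z-G)^*$, which maps $\mathcal H_j+\mathbb Cf$ onto $\mathcal H_j+\mathbb Ce$. ∎
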